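# A SHORT PROOF OF JOHNSON'S THEOREM ON CONSTRAINED STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnson (1969) studied one-dimensional stochastic approximation procedures in which each correction is a batch mean constrained to lie between prescribed bounds. His main theorem gives almost sure convergence and asymptotic normality. It assumes sign, growth and local linearity conditions on the regression functions, and variance and Lindeberg conditions on the errors. It also assumes compatible polynomial rates for the steps, batches and bounds, with a moment condition when the bounds are finite.

A self-contained proof of this theorem is given, with no added assumption. An elementary identity replaces the constraint by a random reduction of the step and a small additive error. Both conclusions then follow from one linear recursion and three applications of one lemma on weighted averages. No convergence or normality theorem for stochastic approximation is used, and no martingale central limit theorem. One of Johnson's assumptions turns out to be unnecessary.

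## CHAPTER 1. INTRODUCTION AND REVIEW OF LITERATURE

### 1.1 Introduction

Suppose an experimenter wishes to locate a point $\theta$ and, at any level $x$, can make a noisy observation whose mean indicates on which side of $\theta$ that level lies. The procedure of Robbins and Monro [14] moves the current level by a small multiple of each observation. The procedure of Kiefer and Wolfowitz [11] seeks a maximum in the same way, using the difference of the responses at $x-c_n$ and $x+c_n$. In that case the mean $R_n(x)$ of the observation changes from step to step, and its zero $\mu_n$ only approaches $\theta$.

Two modifications are natural in practice. Several observations may be averaged on each step, and the average may be cut off at $\pm T_n$ so that one extreme value cannot throw the process far away. Johnson [8, Theorem (2.1)] gave conditions under which the modified process converges and is asymptotically normal.

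The cutting off is what complicates the proof. It changes the mean, the variance and the tails of the correction, and the usual theorems have hypotheses on all three. We shall avoid computing any of them. The constraint will be removed by an identity that holds on each sample path, after which the only noise is that of the original observations.

### 1.2 Summary of Literature

Almost sure convergence was established by Blum [1] and, for regression functions varying with $n$, by Burkholder [2]. Short proofs of general convergence theorems were later given by Derman and Sacks [4] and by Robbins and Siegmund [15]. Asymptotic normality was obtained by Chung [3] and Burkholder [2] through moments, and by Sacks [16] through a central limit theorem for dependent variables.

The closest earlier argument to ours is that of Fabian [5], of which Renlund [13] gives a detailed one-dimensional version. There the process is compared with a linear recursion, whose characteristic function is controlled by a recursive inequality. In Renlund's account, Egorov's theorem and an adapted modification of the coefficients prepare the comparison. An auxiliary sequence of functions and a separate Gaussian calculation then identify the limit. Zhang [17] treats steps of size $1/n$ by estimating random products and applying the martingale central limit theorem.

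Johnson [8] first proves two lemmas on the variance and mean of a constrained variable. He applies Burkholder's convergence theorem, with a modified hypothesis, in two separate cases. He then checks Fabian's hypotheses for the recentered constrained variables. The shortest proof we know how to assemble from earlier work has the same plan, with [4] or [15] in place of Burkholder's theorem. Recentering is also usual in recent work on gradient clipping; see, for example, [7, Lemma 6].

Several devices below are borrowed.

- Lemma (2.3) is an elementary form of Chung's lemma [3]; see also [9, Lemma 10].
- Removing a convergent series of errors and then arguing on a fixed path goes back at least to Blum [1].
- The factorization of $R_n$ in condition (iv) is the one used in [2] and [8].
- The linear comparison and the recursion for characteristic functions are Fabian's [5]. Localization to an event of high probability is also standard; see [12].
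- The distance used in Part 4 of the proof is a local form of the Fourier metric of [6], which Katriel [10] applied to discounted sums.

### 1.3 Summary of Results

Chapter 2 proves Johnson's theorem under his conditions (i)–(vii), less one clause of (iii). The proof is simpler than the route just described in four respects.

1. Lemma (2.1) disposes of the constraint. No estimate of the mean or variance of a constrained variable is needed, and no Lindeberg condition for it.
2. Almost sure convergence is read off from the same recursion that gives normality. The separate convergence theorem and the two cases for the exponents disappear.
3. The comparison with a linear process is an inequality between sample paths, integrated over one event. Egorov's theorem and the modified process are not needed.
4. The linear process is given the coefficient $\sqrt{1-p_n}$, which fits the limiting normal law exactly. Thus there is no auxiliary sequence of functions and no limiting variance to compute recursively.

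Besides elementary inequalities and bounded convergence, we use three textbook facts.

- A martingale bounded in $L^2$ converges almost surely.
- Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.
- Adding a term that tends to zero in probability does not change a limiting distribution.

## CHAPTER 2. THE LIMIT THEOREM FOR PROCESSES OF TYPE $A_o^T$

### 2.1 Definitions

For $0<T\le\infty$, let $z^T$ be the point of $[-T,T]$ nearest to the real number $z$. The indicator of an event is written $\chi[\cdot]$. We say that $f_n(x)$ *converges continuously* to $f$ at $\theta$ if, for each $\varepsilon>0$, we have $|f_n(x)-f|<\varepsilon$ for all large $n$ and all $x$ in some fixed neighborhood of $\theta$.

A single observation made on step $n$ at level $x$ has distribution function $H_n(\cdot|x)$, mean $R_n(x)$ and variance $\sigma_n^2(x)$. Let $Y_n(x)$ denote such an observation minus its mean.

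**Definition (2.1):** Let $a_n'>0$, $0<T_n\le\infty$ and $\rho\ge0$, and let $m_n$ be the integer part of $n^\rho$. Fix $X_1$. Given the past, make $m_n$ independent observations with distribution $H_n(\cdot|X_n)$, call their average $Z_n$, and put

$$X_{n+1}=X_n-a_n'Z_n^{T_n}. \tag{2.1}$$

The sequence $\{X_n\}$ is a process of *Type $A_o^T$*. We call it *constrained* if $T_n<\infty$ for infinitely many $n$.

Let $E_n$ denote expectation given all observations before step $n$, and let $Y_{n,1},\dots,Y_{n,m_n}$ be the observations of step $n$ minus $R_n(X_n)$. Then

$$Z_n=R_n(X_n)+W_n,\qquad W_n=m_n^{-1}\sum_{j=1}^{m_n}Y_{n,j},\qquad E_nW_n=0 .$$

### 2.2 Three Lemmas

The first lemma says that a constraint shrinks the signal and leaves the noise intact, apart from an error that vanishes unless the noise is large.

**Lemma (2.1):** For real $R$ and $W$ and for $0<T\le\infty$,

$$(R+W)^T=\kappa R+W+e,$$

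where $\kappa$ and $e$ are Borel functions of $(R,W)$ satisfying

$$\min\{1,\,T/(2|R|)\}\le\kappa\le1,\qquad |e|\le|W|\,\chi[|W|>T/2].$$

Here $\kappa=1$ if $R=0$.

*Proof:* Put $W'=W\chi[|W|\le T/2]$. The number $(R+W')^T-W'$ is the point of $[-T-W',\,T-W']$ nearest to $R$. This interval contains $[-T/2,T/2]$, so that point equals $\kappa R$ with $\kappa$ as stated. The remaining error is

$$e=\{(R+W)^T-(R+W')^T\}-(W-W').$$

The term in braces lies between $0$ and $W-W'$, because $z\mapsto z^T$ is nondecreasing and does not increase distances. Hence $|e|\le|W-W'|$. ∎

**Lemma (2.2):** Let $W$ be the average of $m$ independent copies of $Y$, where $EY=0$ and $EY^r<\infty$ for an even integer $r\ge2$. Then

$$E\{|W|\,\chi[|W|>T/2]\}\le (r/2)^r\,(2/T)^{r-1}\,m^{-r/2}\,EY^r .$$

*Proof:* The left side is at most $(2/T)^{r-1}EW^r$. In the expansion of $(mW)^r$, a product in which some index occurs exactly once has mean zero. Every other product involves at most $r/2$ distinct indices, so there are at most $m^{r/2}(r/2)^r$ of them. Each has mean at most $EY^r$ by Hölder's inequality. ∎

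**Lemma (2.3):** Suppose that, from some index on, $0\le y_n<\infty$, $0\le g_n\le1$, and

$$y_{n+1}\le(1-g_n)y_n+g_n\varepsilon_n .$$

If $\sum g_n=\infty$ and $\varepsilon_n\to0$, then $y_n\to0$.

*Proof:* Fix $\varepsilon>0$. For all large $n$ we have $(y_{n+1}-\varepsilon)^+\le(1-g_n)(y_n-\varepsilon)^+$. Since $1-g_n\le e^{-g_n}$, it follows that $(y_n-\varepsilon)^+\to0$. ∎

### 2.3 Convergence and Asymptotic Distribution

**Theorem (2.1)** (Johnson [8]): Let $\{X_n\}$ be of Type $A_o^T$. Let $\theta$ and $\mu_n$ be real, let $\omega,\zeta\ge0$, and let $c_n,n_o,A,C,\sigma^2,\nu,\alpha,\Lambda$ be positive. Put $\beta=\alpha+\rho-2\omega$, and assume the following.

**i.** For $n>n_o$, $R_n(\mu_n)=0$ and $(x-\mu_n)R_n(x)>0$ whenever $x\ne\mu_n$.

**ii.** $\sup_{n,x}n^\omega|R_n(x)|/(1+|x|)<\infty$.

**iii.** $\sum_n a_n'\inf_{\delta_1\le|x-\theta|\le\delta_2}|R_n(x)|=\infty$ whenever $0<\delta_1<\delta_2<\infty$.

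**iv.** The functions $D_n(x)=R_n(x)/\{c_n(x-\mu_n)\}$, with $D_n(\mu_n)=\Lambda$, converge continuously to $\Lambda$ at $\theta$.

**v.** The variances $\sigma_n^2(x)$ are uniformly bounded and converge continuously to $\sigma^2$ at $\theta$. There is an open interval $I$ containing $\theta$ such that, for each $\eta>0$,

$$\sup_{x\in I}E\{Y_n(x)^2\,\chi[Y_n(x)^2>\eta n^\alpha]\}\to0 .$$

In the constrained case, $\sup_{n,x}EY_n(x)^r<\infty$ for an even integer $r\ge2$.

**vi.** $H_n(z|\cdot)$ is Borel measurable for all $n$ and $z$.

**vii.**

(a) $1/2<\alpha\le1$, $\;|\mu_n-\theta|=O(n^{-\nu})$, $\;\beta/2<\nu$, $\;n^{\alpha-\omega}a_n'\to A/C$, and $n^\alpha a_n'c_n\to A$.

(b) If $\rho/2<\omega$, then $\rho>1-2(\alpha-\omega)$.

(c) In the constrained case, $\liminf n^{-\zeta}T_n>0$, and $\gamma=r\rho/2+(r-1)\zeta-\omega$ exceeds both $1-\alpha$ and $\beta/2$.

(d) If $\alpha=1$, then $\beta<2A\Lambda$. Set $\beta_+=\beta$ if $\alpha=1$, and $\beta_+=0$ otherwise.

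Then $X_n\to\theta$ almost surely, and $n^{\beta/2}(X_n-\theta)$ converges in distribution to the normal law with mean $0$ and variance

$$v=\frac{\sigma^2A^2}{C^2(2A\Lambda-\beta_+)} .$$

Before the proof we note how this statement relates to the one in [8].

- Johnson suppresses the index $n$ in the law of a single observation, although that law depends on $n$ in his applications. We display the index. A law not depending on $n$ is a special case.
- His proof considers bounds that are all infinite and bounds that are eventually finite. Both are covered, as are mixed sequences satisfying the conditions of the constrained case. The requirements on $T_n$, $r$ and $\zeta$ have been collected in (vii. (c)).
- In the constrained case he also requires the infimum in (iii) to have a limit. We do not.

*Proof:* Throughout, $N$ is a sufficiently large nonrandom integer and $n\ge N$. The letter $K$ denotes nonrandom constants. Condition (vi) makes the process well defined, and each $X_n$ is integrable by (ii), (v) and induction.

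**Part 1: The linear recursion.** We first show that

$$0<D_n(x)\le K\quad\text{for all }x. \tag{2.2}$$

Positivity is (i). The upper bound holds on some interval $|x-\theta|<\delta$ by (iv). Outside that interval $(1+|x|)/|x-\mu_n|$ is uniformly bounded, since $\mu_n\to\theta$. The bound there follows from (ii) and from $n^\omega c_n\to C$, which is a consequence of (vii. (a)).

Apply Lemma (2.1) with $R=R_n(X_n)$, $W=W_n$ and $T=T_n$, obtaining $\kappa_n$ and $e_n$. Put $g_n=\kappa_na_n'c_nD_n(X_n)$. Then (2.1) becomes

$$X_{n+1}-\theta=(1-g_n)(X_n-\theta)+g_n(\mu_n-\theta)-a_n'(W_n+e_n), \tag{2.3}$$

and, by (2.2),

$$0\le g_n\le Kn^{-\alpha}\le1 . \tag{2.4}$$

The coefficient $g_n$ may depend on the current observations. This will not matter, because we never take a conditional expectation of a term containing it.

By (v), (vii) and Lemma (2.2), applied conditionally on the past,

$$E(a_n'W_n)^2\le Kn^{-\alpha-\beta},\qquad E|a_n'e_n|\le Kn^{-\alpha-\gamma}. \tag{2.5}$$

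In the unconstrained case $e_n=0$, and we let $\gamma$ be any number exceeding $1-\alpha$ and $\beta/2$. Both bounds in (2.5) are summable. Indeed $\alpha+\gamma>1$, while $\alpha+\beta=2\alpha+\rho-2\omega$ exceeds $1$ by (vii. (b)) if $\rho<2\omega$, and is at least $2\alpha>1$ otherwise.

**Part 2: Almost sure convergence.** By (2.5), the partial sums of $\sum a_n'W_n$ form a martingale bounded in $L^2$, and $\sum|a_n'e_n|$ has finite mean. So, almost surely, the tails $S_n=\sum_{k\ge n}a_k'(W_k+e_k)$ exist and tend to zero. Fix such a path and put $u_n=X_n-\theta-S_n$. Then (2.3) reads

$$u_{n+1}=(1-g_n)u_n+g_n\varepsilon_n,\qquad \varepsilon_n=\mu_n-\theta-S_n\to0 . \tag{2.6}$$

If $\sum g_n=\infty$, Lemma (2.3) gives $|u_n|\to0$, and so $X_n\to\theta$.

Suppose $\sum g_n<\infty$. The convex combinations (2.6) keep $u_n$ bounded, so $\sum|u_{n+1}-u_n|<\infty$ and $X_n$ has a finite limit. The values $R_n(X_n)$ are then bounded by (ii), and $T_n$ is bounded away from zero. Hence $\inf\kappa_n>0$ by Lemma (2.1). Also

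$$\sum\kappa_na_n'|R_n(X_n)|=\sum g_n|X_n-\mu_n|<\infty .$$

By (iii), this is impossible unless the limit of $X_n$ is $\theta$.

Thus $X_n\to\theta$ almost surely. By (2.2), $R_n(X_n)\to0$, so $\kappa_n=1$ eventually. Conditions (iv) and (vii. (a)) now give

$$n^\alpha g_n\to A\Lambda\quad\text{almost surely.} \tag{2.7}$$

**Part 3: Comparison with a linear process.** Put $U_n=n^{\beta/2}(X_n-\theta)$ and $p_n=(2A\Lambda-\beta_+)n^{-\alpha}$. Then $0<p_n<1$ and $\sum p_n=\infty$. Multiplying (2.3) by $(n+1)^{\beta/2}$ gives

$$U_{n+1}=q_nU_n+\xi_n+B_n,$$

where

$$q_n=(1+1/n)^{\beta/2}(1-g_n),\qquad \xi_n=-(n+1)^{\beta/2}a_n'W_n,$$

$$B_n=(n+1)^{\beta/2}\{g_n(\mu_n-\theta)-a_n'e_n\}.$$

Since $\nu$ and $\gamma$ exceed $\beta/2$, (2.4) and (2.5) show that $E|B_n|=o(p_n)$ and $E\xi_n^2\le Kp_n$.

Define $h_n$ by $q_n=\sqrt{1-p_n}+p_nh_n$. We have

$$(1+1/n)^{\beta/2}=1+\tfrac12\beta_+n^{-\alpha}+o(n^{-\alpha}),\qquad \sqrt{1-p_n}=1-\tfrac12p_n+o(p_n).$$

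Hence $|h_n|\le K$ by (2.4), and $h_n\to0$ almost surely by (2.7).

Now let

$$L_N=0,\qquad L_{n+1}=\sqrt{1-p_n}\,L_n+\xi_n .$$

Since $E_n\xi_n=0$, we have $EL_n=0$ and $EL_{n+1}^2\le(1-p_n)EL_n^2+Kp_n$, so that $EL_n^2\le K$. The Cauchy–Schwarz inequality and bounded convergence give $E|h_nL_n|\to0$. Subtracting the two recursions,

$$U_{n+1}-L_{n+1}=q_n(U_n-L_n)+p_nh_nL_n+B_n . \tag{2.8}$$

For $k\ge N$, let $\Omega_k$ be the event that $h_n\le1/4$ for all $n\ge k$. On this event $0\le q_n\le1-p_n/4$ for $n\ge k$. Take absolute values in (2.8) and integrate over $\Omega_k$. The finite numbers $y_n=E\{|U_n-L_n|\,\chi[\Omega_k]\}$ satisfy

$$y_{n+1}\le(1-p_n/4)y_n+o(p_n),\qquad n\ge k,$$

so $y_n\to0$ by Lemma (2.3). Since $P(\Omega_k)\to1$, it follows that $U_n-L_n\to0$ in probability.

**Part 4: The limiting law of $L_n$.** Write $\xi_n=-b_n\sum_jY_{n,j}$, where $b_n=(n+1)^{\beta/2}a_n'/m_n$. By (vii. (a)) and the definition of $\beta$,

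$$m_nb_n^2\sigma^2/p_n\to v,\qquad b_n\le Kn^{-\alpha/2}. \tag{2.9}$$

Fix $\tau>0$, let $0<|t|\le\tau$, and abbreviate $Y_{n,1}$ to $Y$. We compare $E_ne^{it\xi_n}=(E_ne^{-itb_nY})^{m_n}$ with the $m_n$-th power of $\exp\{-vp_nt^2/(2m_n)\}$, using the inequalities

$$|z^m-w^m|\le m|z-w|\qquad(|z|,|w|\le1),$$

$$|e^{iu}-1-iu+u^2/2|\le u^2\min\{1,|u|\}\qquad(u\text{ real}),$$

$$|e^{-u}-1+u|\le u^2/2\qquad(u\ge0).$$

Since $E_nY=0$, they give

$$|E_ne^{it\xi_n}-e^{-vp_nt^2/2}|\le t^2p_nJ_n, \tag{2.10}$$

where

$$J_n=\frac{m_nb_n^2}{p_n}E_n\{Y^2\min(1,\tau b_n|Y|)\}+\frac12\left|\frac{m_nb_n^2}{p_n}\sigma_n^2(X_n)-v\right|+\frac{v^2\tau^2p_n}{8}.$$

The variables $J_n$ are uniformly bounded and do not depend on $t$. Their last two terms tend to zero almost surely, by (2.9), (v) and Part 2. For each $\eta>0$, the conditional expectation in the first term is at most

$$K\tau\sqrt\eta+E_n\{Y^2\chi[Y^2>\eta n^\alpha]\}.$$

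The second summand tends to zero almost surely by (v), because $X_n\in I$ eventually. Letting $\eta$ decrease to zero shows that $J_n\to0$ almost surely, and therefore $EJ_n\to0$.

Finally, put

$$d_n=\sup_{0<|t|\le\tau}t^{-2}\,|Ee^{itL_n}-e^{-vt^2/2}| .$$

This is finite because $L_n$ has mean zero and finite variance. With $s=t\sqrt{1-p_n}$ we have

$$Ee^{itL_{n+1}}=E\{e^{isL_n}E_ne^{it\xi_n}\},\qquad e^{-vt^2/2}=e^{-vs^2/2}\,e^{-vp_nt^2/2}.$$

By (2.10), these two quantities differ by at most $s^2d_n+t^2p_nEJ_n$. Hence

$$d_{n+1}\le(1-p_n)d_n+p_nEJ_n,$$

and Lemma (2.3) gives $d_n\to0$. As $\tau$ was arbitrary, $L_n$ converges in distribution to $N(0,v)$. By Part 3, so does $U_n$. ∎

The proof shows what each rate condition is for. The restriction $\alpha>1/2$ and condition (vii. (b)) served only to give $\alpha+\beta>1$. The theorem therefore remains true if they are replaced by $0<\alpha\le1$ and $\alpha+\beta>1$, the other assumptions being kept.

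The $r$-th moment and (vii. (c)) served only to keep $T_n$ away from zero and to control $e_n$. The inequality $\gamma>1-\alpha$ makes this error summable in Part 2, and $\gamma>\beta/2$ makes it negligible in Part 3.

## CHAPTER 3. SUMMARY AND SUGGESTIONS FOR FURTHER RESEARCH

### 3.1 Summary

Under conditions (i)–(vii), a process of Type $A_o^T$ satisfies the recursion (2.3), whose noise is the unconstrained batch mean. Lemma (2.3) is then applied three times:

1. to the path with the tail of the error series removed, which gives almost sure convergence;
2. to the mean distance, on an event of high probability, between the normalized process and a linear process;
3. to the distance between the characteristic function of the linear process and that of the normal law.

### 3.2 Suggestions for Further Research

Two questions are not treated here. The first is the boundary case $\gamma=\beta/2$, where the error $e_n$ may contribute a bias of the same order as the random fluctuation. The second is whether an equally short argument exists in several dimensions. Both Lemma (2.1) and the convex combination (2.6) use the order of the real line.

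## LIST OF REFERENCES

1. Blum, J. R. 1954. Approximation methods which converge with probability one. Ann. Math. Statist. 25:382–386.

2. Burkholder, D. L. 1956. On a class of stochastic approximation processes. Ann. Math. Statist. 27:1044–1059.

3. Chung, K. L. 1954. On a stochastic approximation method. Ann. Math. Statist. 25:463–483.

4. Derman, C. and J. Sacks. 1959. On Dvoretzky's stochastic approximation theorem. Ann. Math. Statist. 30:601–606.

5. Fabian, V. 1968. On asymptotic normality in stochastic approximation. Ann. Math. Statist. 39:1327–1332.

6. Gabetta, E., G. Toscani, and B. Wennberg. 1995. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. J. Statist. Phys. 81:901–934.

7. Jiang, W., H. Bai, and Z. Li. 2026. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555.

8. Johnson, M. A. 1969. On the Kiefer-Wolfowitz process and some of its modifications. Institute of Statistics Mimeo Series No. 644, University of North Carolina.

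9. Karandikar, R. L., B. V. Rao, and M. Vidyasagar. 2025. Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.

10. Katriel, G. 2018. A quantitative discounted central limit theorem using the Fourier metric. arXiv:1804.02855.

11. Kiefer, J. and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23:462–466.

12. Lelong, J. 2010. Asymptotic normality of randomly truncated stochastic algorithms. arXiv:1003.4183.

13. Renlund, H. 2011. Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

14. Robbins, H. and S. Monro. 1951. A stochastic approximation method. Ann. Math. Statist. 22:400–407.

15. Robbins, H. and D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. In Optimizing Methods in Statistics, 233–257. Academic Press, New York.

16. Sacks, J. 1958. Asymptotic distribution of stochastic approximation procedures. Ann. Math. Statist. 29:373–405.

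17. Zhang, L.-X. 2016. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. arXiv:1602.05708.
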